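\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{framed}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\newtheorem*{propertystar}{Property ($*$)}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{A Short Convergence Proof for the PRP, HS and LS Conjugate Gradient Methods in Interval-Valued Multiobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we give a short, self-contained proof of the global convergence theorem of Mondal, Ghosh, Peng and Zhao for the nonnegative Polak--Ribi\`ere--Polyak, Hestenes--Stiefel and Liu--Storey methods in interval-valued multiobjective optimization. The proof also covers their general theorem on methods with Property~($*$). If convergence fails, the Wolfe conditions force the norms of the search directions to infinity, and a one-step estimate for a logarithmic potential shows that this is impossible. The argument needs no Zoutendijk condition, no count of long steps and no blocks of iterations. It also shows that the Lipschitz assumption on the gradients can be dropped.
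\end{abstract}

\section{Introduction}\label{sec:intro}

A decision must often be judged by several competing criteria whose values are known only within bounds. Modelling each criterion by an \emph{interval-valued function} (IVF) leads to an \emph{interval-valued multiobjective optimization problem} (IVMOP).

\emph{Nonlinear conjugate gradient methods} (NCGMs) treat such problems with first-order information and little storage. This article concerns the Polak--Ribi\`ere--Polyak (PRP), Hestenes--Stiefel (HS) and Liu--Storey (LS) variants. They are easy to state, but their usual convergence proof has many stages. We begin by recalling where that proof comes from.

\subsection{Literature Survey}

For a single real objective, Gilbert and Nocedal \cite{GN} proved that the PRP and HS methods, with the parameter truncated at zero, converge globally under the Wolfe conditions and sufficient descent. They deduced this from a general theorem on parameters with Property~($*$). Their proof first uses the Zoutendijk condition to show that the changes of the normalized directions are square summable. It then estimates products of parameters over blocks of iterations, to find blocks in which most steps are long. A late block of this kind is nearly straight, and so it cannot fit in a bounded level set.

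Later, Dai et al.\ \cite{Dai} showed that descent can replace sufficient descent when the strong Wolfe conditions are used. In the analysis of their own method, Hager and Zhang \cite{HZ} streamlined the argument of \cite{GN}. They bound the parameter by a multiple of the step length and apply the arithmetic--geometric mean inequality instead of counting long steps. This is the simplest earlier version that we know. It still uses the Zoutendijk condition, the square summability and the products over blocks. Li, Ni and Zhang \cite{LNZ} avoided Lipschitz continuity of the gradient by modifying the PRP parameter so that an angle condition holds.

Lucambio P\'erez and Prudente \cite{LP} carried the Gilbert--Nocedal theory over to vector optimization, and Gon\c{c}alves, Lima and Prudente \cite{GLP} treated the LS parameter. Property~($*$) also underlies the PRP and HS results of Ghosh et al.\ \cite{GRPY} for set-valued problems and of Kumar and Dagar \cite{KD} for robust problems. For IVMOPs, Mondal and Ghosh \cite{MG} introduced the steepest descent direction, and Mondal et al.\ \cite{MGLL} supplied Wolfe and Zoutendijk conditions. On this basis, Mondal, Ghosh, Peng and Zhao \cite{MGPZ} established global convergence under Property~($*$), and hence for the nonnegative PRP, HS and LS methods.

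\subsection{Motivation and Work Done}

The proof in \cite{MGPZ} follows all the stages of \cite{GN}. It refers to \cite{MGLL} for a summability estimate and to \cite{GN} for the estimate of the products. Our aim is to remove these stages. The work done is as follows.
\begin{enumerate}[(i)]
\item We show that the directions $d^k$ cannot tend to infinity in norm, by comparing two consecutive values of the potential
\[
W_k=\ln\|d^k\|-K\Big\langle x^k,\frac{d^k}{\|d^k\|}\Big\rangle ,
\]
where $x^k$ is the iterate and $K$ is a constant (Lemma~\ref{lem:potential}).
\item We deduce both convergence theorems of \cite{MGPZ}, namely Theorems 4.1 and 4.2 there. No result from the papers cited above is used in the proofs.
\item We obtain these theorems without assuming that the gradients are Lipschitz continuous.
\end{enumerate}
Two ideas are inherited. The observation that long directions turn slowly, which conflicts with boundedness of the iterates, is due to \cite{GN}. Working with a bound on the parameter that is linear in the step length follows \cite{HZ}, and our inequality $\ln z\le z-1$ takes the place of their inequality of means. Our contribution is the potential $W_k$, of which we know no earlier use.

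\subsection{Delineation}

Section~\ref{sec:prelim} fixes the notation and proves one elementary lemma. Section~\ref{sec:method} recalls the method, and Section~\ref{sec:conv} contains the convergence proof. Section~\ref{sec:conclusion} closes with a summary and two questions.

\section{Preliminaries}\label{sec:prelim}

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For $d\in\R^n$, we put $|d|:=(|d_1|,\dots,|d_n|)^\top$.

\subsection{Interval Analysis}

For compact intervals $P=[p_1,p_2]$ and $Q=[q_1,q_2]$, the relation $P\preceq Q$ means that $p_1\le q_1$ and $p_2\le q_2$. The symbols $\oplus$ and $\odot$ stand for the usual sum and scalar multiple of sets. The $gH$-difference $P\ominus_{gH}Q$ is the interval whose endpoints are $p_1-q_1$ and $p_2-q_2$, and its norm is $\max\{|p_1-q_1|,|p_2-q_2|\}$. Limits of intervals are taken with respect to this distance. Thus an IVF $\Phi$ is $gH$-continuous exactly when its two endpoint functions are continuous.

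The $gH$-gradient $\nabla_{gH}\Phi(x)$ is the vector of intervals
\[
\lim_{h\to0}\tfrac1h\odot\big(\Phi(x+he_j)\ominus_{gH}\Phi(x)\big),\qquad j=1,\dots,n,
\]
where $e_j$ is the $j$-th coordinate vector. Its lower and upper endpoints form two vectors in $\R^n$, denoted by $\underline{\nabla_{gH}\Phi}(x)$ and $\overline{\nabla_{gH}\Phi}(x)$.

\subsection{Interval-Valued Multiobjective Optimization Problem}

Let $\Lambda:=\{1,\dots,m\}$. As in \cite{MGPZ}, we consider the IVMOP
\begin{equation}\label{eq:problem}
\min_{x\in\R^n}\ \big(G_1(x),\dots,G_m(x)\big)^\top
\end{equation}
with $gH$-continuously differentiable IVFs $G_i=[\underline G_i,\overline G_i]$. From this standing hypothesis we use only the continuity of $\underline G_i$, $\overline G_i$, $\underline{\nabla_{gH}G_i}$ and $\overline{\nabla_{gH}G_i}$. Define
\[
\D(x,d):=\max_{i\in\Lambda}\ \tfrac12\Big[\big\langle\underline{\nabla_{gH}G_i}(x)+\overline{\nabla_{gH}G_i}(x),\,d\big\rangle+\big\langle\overline{\nabla_{gH}G_i}(x)-\underline{\nabla_{gH}G_i}(x),\,|d|\big\rangle\Big].
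\]
This is the quantity written $\Psi\circ\Upsilon_x(d)$ in \cite{MGPZ}. It is continuous in $(x,d)$, and it is convex and positively homogeneous in $d$. The steepest descent direction
\begin{equation}\label{eq:v}
v(x):=\argmin_{d\in\R^n}\Big(\D(x,d)+\tfrac12\|d\|^2\Big)
\end{equation}
exists and is unique by strong convexity. Its norm is the measure of Pareto criticality used in \cite{MG,MGPZ}. The following facts are standard, and we include their proof.

\begin{lemma}\label{lem:basic}
Let $\Omega\subset\R^n$ be compact.
\begin{enumerate}[(i)]
\item We have $\D(x,v(x))\le-\frac12\|v(x)\|^2$ for all $x\in\R^n$, and $v$ is bounded on $\Omega$.
\item For every $\varepsilon>0$, there is $L\ge0$ such that
\[
|\D(x,d)-\D(y,d)|\le\big(\varepsilon+L\|x-y\|\big)\|d\|\quad\text{for all }x,y\in\Omega\text{ and }d\in\R^n.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
On the compact set $\Omega\times\{d:\|d\|=1\}$, the function $\D$ is uniformly continuous and satisfies $|\D|\le C$ for some $C$.

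(i) Comparison with $d=0$ in \eqref{eq:v} gives the inequality. For $x\in\Omega$, it yields $\frac12\|v(x)\|^2\le C\|v(x)\|$, so $\|v(x)\|\le 2C$.

(ii) By homogeneity, we may take $\|d\|=1$. Choose $\delta>0$ so that the left-hand side is at most $\varepsilon$ whenever $\|x-y\|\le\delta$. It is always at most $2C$, so $L:=2C/\delta$ works.
\end{proof}

\section{Nonlinear Conjugate Gradient Method}\label{sec:method}

We now recall the method studied in \cite{MGPZ}.

\begin{framed}
\begin{algo}[NCGM for the IVMOP \eqref{eq:problem}]\label{alg}\leavevmode
\begin{description}
\item[Step 1] Choose $x^0\in\R^n$ and $0<\rho<\sigma<1$. Put $k:=0$.
\item[Step 2] Compute $v^k:=v(x^k)$. Stop if $v^k=0$.
\item[Step 3] If $k=0$, put $d^0:=v^0$. Otherwise, choose $\beta_k$ and put $d^k:=v^k+\beta_kd^{k-1}$.
\item[Step 4] Put $x^{k+1}:=x^k+t_kd^k$, where $t_k>0$ satisfies the standard Wolfe conditions
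\begin{align}
G_i(x^{k+1})&\preceq G_i(x^k)\oplus[\rho t_k,\rho t_k]\odot\D(x^k,d^k)\quad\text{for all }i\in\Lambda,\label{eq:W1}\\
\D(x^{k+1},d^k)&\ge\sigma\,\D(x^k,d^k).\label{eq:W2}
\end{align}
\item[Step 5] Increase $k$ by one and go to Step 2.
\end{description}
\end{algo}
\end{framed}

As in \cite{MGPZ}, the convergence theorems concern infinite runs that satisfy the \emph{sufficient descent condition}: for some $c>0$,
\begin{equation}\label{eq:SD}
\D(x^k,d^k)\le c\,\D(x^k,v^k)\quad\text{for all }k\ge0.
\end{equation}

\begin{remark}
In \cite{MGPZ}, the iteration stops once the optimal value in \eqref{eq:v} exceeds $-\epsilon$, for a tolerance $\epsilon>0$. This test is met when $v^k=0$. Hence every infinite run under that rule is also an infinite run of Algorithm~\ref{alg}.
\end{remark}

\section{Convergence Analysis}\label{sec:conv}

Write $s^{k-1}:=x^k-x^{k-1}$. The three parameters have the common numerator
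\[
N_k:=\D(x^{k-1},v^k)-\D(x^k,v^k)
\]
and are given by
\[
\beta_k^{PRP}:=\frac{N_k}{-\D(x^{k-1},v^{k-1})},\quad
\beta_k^{HS}:=\frac{N_k}{\D(x^k,d^{k-1})-\D(x^{k-1},d^{k-1})},\quad
\beta_k^{LS}:=\frac{N_k}{-\D(x^{k-1},d^{k-1})}.
\]
Of the two assumptions made in \cite{MGPZ}, we keep only the following one.

\begin{framed}
\begin{assumption}\label{ass}
The points $x$ with $G_i(x)\preceq G_i(x^0)$ for all $i\in\Lambda$ form a bounded set $L_0$.
\end{assumption}
\end{framed}

The set $L_0$ is closed by continuity, and hence compact. Under \eqref{eq:SD}, Lemma~\ref{lem:basic}(i) gives $\D(x^k,d^k)\le0$, so \eqref{eq:W1} keeps every iterate in $L_0$. By Lemma~\ref{lem:basic}(i) again,
\begin{equation}\label{eq:bounded}
\text{the sequences }\{x^k\}\text{ and }\{v^k\}\text{ are bounded.}
\end{equation}
The general theorem involves the following property, which originates in \cite{GN}.

\begin{framed}
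\begin{propertystar}
Whenever $0<\gamma\le\|v^k\|\le\bar\gamma$ for all $k\ge0$, there are $b>1$ and $\lambda>0$ such that, for all $k\ge1$,
\[
\beta_k\le b\qquad\text{and}\qquad\|s^{k-1}\|\le\lambda\ \Longrightarrow\ |\beta_k|\le\tfrac1{2b}.
\]
\end{propertystar}
\end{framed}

Both theorems follow from two lemmas with opposite conclusions. The first uses the line search but not the recurrence for $d^k$. Its proof is the familiar limit argument for Wolfe steps (cf.\ \cite{Wolfe}).

\begin{lemma}\label{lem:wolfe}
Under Assumption~\ref{ass}, consider an infinite run of Algorithm~\ref{alg} satisfying \eqref{eq:SD}. If $\|v^k\|\ge\gamma>0$ for all $k$, then $\|d^k\|\to\infty$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:basic}(i) and \eqref{eq:SD},
\begin{equation}\label{eq:slope}
-\D(x^k,v^k)\ge\tfrac12\gamma^2\qquad\text{and}\qquad-\D(x^k,d^k)\ge\tfrac12c\gamma^2.
\end{equation}
Thus \eqref{eq:W1} gives $\frac12\rho c\gamma^2t_k\le\underline G_1(x^k)-\underline G_1(x^{k+1})$. Since $\underline G_1$ is bounded below on $L_0$, we get $t_k\to0$.

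Suppose that $\{d^k\}$ has a bounded subsequence. Along a further subsequence, $x^k\to\bar x\in L_0$ and $d^k\to\bar d$, and therefore $x^{k+1}=x^k+t_kd^k\to\bar x$. In the limit, \eqref{eq:W2} becomes $(1-\sigma)\D(\bar x,\bar d)\ge0$. But \eqref{eq:slope} gives $\D(\bar x,\bar d)<0$, a contradiction.
\end{proof}

The second lemma uses the recurrence but not the objectives. Its idea is that $\ln\|d^k\|$ can grow only at the cost of a long step, and that the bounded quantity $\langle x^k,d^k/\|d^k\|\rangle$ records this cost.

\begin{lemma}\label{lem:potential}
Let $\{x^k\}$ and $\{v^k\}$ be any bounded sequences in $\R^n$, and let $K\ge0$. Suppose that, for all $k\ge1$, we have $d^k=v^k+\beta_kd^{k-1}$ and $s^{k-1}=x^k-x^{k-1}=t_{k-1}d^{k-1}$, where $t_{k-1}>0$ and
\begin{equation}\label{eq:affine}
0\le\beta_k\le\tfrac12+K\|s^{k-1}\|.
\end{equation}
Then $\|d^k\|$ does not tend to infinity.
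\end{lemma}

\begin{proof}
Suppose that $r_k:=\|d^k\|\to\infty$. For large $k$, define
\[
u^k:=d^k/r_k\qquad\text{and}\qquad W_k:=\ln r_k-K\langle x^k,u^k\rangle .
\]
Since $\{x^k\}$ is bounded, $W_k\to+\infty$.

As $\beta_k\ge0$, the triangle inequality gives $|r_k-\beta_kr_{k-1}|\le\|v^k\|$. Hence the vector
\[
r_k(u^k-u^{k-1})=v^k-(r_k-\beta_kr_{k-1})u^{k-1}
\]
has norm at most $2\|v^k\|$. Since $\{v^k\}$ is bounded, these two estimates show that
\[
\frac{r_k}{r_{k-1}}-\beta_k\to0\qquad\text{and}\qquad u^k-u^{k-1}\to0.
\]
Using $\ln z\le z-1$, the identity $\langle s^{k-1},u^{k-1}\rangle=\|s^{k-1}\|$, the boundedness of $\{x^k\}$ and finally \eqref{eq:affine}, we obtain
\begin{align*}
W_k-W_{k-1}&=\ln\frac{r_k}{r_{k-1}}-K\langle s^{k-1},u^{k-1}\rangle-K\langle x^k,u^k-u^{k-1}\rangle\\
&\le\beta_k-1-K\|s^{k-1}\|+o(1)\\
&\le-\tfrac12+o(1).
\end{align*}
So $W_k$ is eventually decreasing, which contradicts $W_k\to+\infty$.
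\end{proof}

We first deduce the general theorem, which contains \cite[Theorem 4.1]{MGPZ}.

\begin{theorem}\label{thm:star}
Under Assumption~\ref{ass}, consider an infinite run of Algorithm~\ref{alg} satisfying \eqref{eq:SD}. If $\beta_k\ge0$ for all $k\ge1$ and Property~($*$) holds, then
\[
\liminf_{k\to\infty}\|v(x^k)\|=0.
\]
\end{theorem}

\begin{proof}
Suppose not. Since no $v^k$ vanishes and \eqref{eq:bounded} holds, there are constants with $0<\gamma\le\|v^k\|\le\bar\gamma$ for all $k$. Take $b$ and $\lambda$ from Property~($*$). If $\|s^{k-1}\|\le\lambda$, then $\beta_k\le\frac12$. Otherwise, $\beta_k\le b\le(b/\lambda)\|s^{k-1}\|$. Thus \eqref{eq:affine} holds with $K=b/\lambda$, and Lemmas~\ref{lem:wolfe} and~\ref{lem:potential} give contradictory conclusions.
\end{proof}

Next comes the main theorem, which contains \cite[Theorem 4.2]{MGPZ}. We verify \eqref{eq:affine} directly, for the three parameters at once.

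\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, consider an infinite run of Algorithm~\ref{alg} satisfying \eqref{eq:SD}, with
\[
\beta_k=\max\{\beta_k^{PRP},0\},\quad\beta_k=\max\{\beta_k^{HS},0\}\quad\text{or}\quad\beta_k=\max\{\beta_k^{LS},0\}
\]
for each $k\ge1$. Then $\liminf_{k\to\infty}\|v(x^k)\|=0$.
\end{theorem}

\begin{proof}
Suppose not. As before, $0<\gamma\le\|v^k\|\le\bar\gamma$ for all $k$. By \eqref{eq:W2}, the denominator of $\beta_k^{HS}$ is at least $-(1-\sigma)\D(x^{k-1},d^{k-1})$. Hence, by \eqref{eq:slope}, all three denominators are at least
\[
\eta:=\tfrac12\gamma^2\min\{1,c(1-\sigma)\}>0.
\]
Lemma~\ref{lem:basic}(ii), with $\Omega=L_0$ and $\varepsilon=\eta/(2\bar\gamma)$, now gives
\[
0\le\beta_k\le\frac{|N_k|}{\eta}\le\frac{(\varepsilon+L\|s^{k-1}\|)\bar\gamma}{\eta}=\frac12+\frac{L\bar\gamma}{\eta}\|s^{k-1}\|.
\]
This is \eqref{eq:affine}, so Lemmas~\ref{lem:wolfe} and~\ref{lem:potential} again give contradictory conclusions.
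\end{proof}

\begin{remark}
The theorems in \cite{MGPZ} assume in addition that each $\nabla_{gH}G_i$ is $gH$-Lipschitz continuous on $L_0$. We have used only its continuity on $L_0$. When $\underline G_i=\overline G_i$, we have $\D(x,d)=\max_i\langle\nabla\underline G_i(x),d\rangle$. The proofs therefore also cover real multiobjective problems and, for $m=1$, the classical scalar methods with Wolfe steps and a $C^1$ objective.
\end{remark}

\section{Conclusion and Future Directions}\label{sec:conclusion}

We have reproved the two convergence theorems of \cite{MGPZ} under weaker smoothness (Theorems~\ref{thm:star} and~\ref{thm:main}). In place of the Zoutendijk condition, the proof needs only the qualitative fact that $\|d^k\|\to\infty$ if convergence fails (Lemma~\ref{lem:wolfe}). One inequality for the potential $W_k$ (Lemma~\ref{lem:potential}) then replaces the square summability of the direction changes, the linear growth bound for $\|d^k\|^2$ and the estimates over blocks.

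Two questions are left for future work. The first is whether the same potential, with its error terms made explicit, yields sharp iteration bounds for these methods. The second is whether it can be adapted to parameters that may be negative, such as that of \cite{HZ}.

\end{document}
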